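# A Nearest-Point Proof of Low-Rank Duality in Free Material Optimization with an Eigenfrequency Constraint

Claude

*Autonomous unpublished manuscript*

**Keywords.** free material optimization, eigenfrequency constraint, semidefinite programming, low-rank factorization

**AMS subject classifications.** 74P05, 90C22, 90C26, 90C46

## Abstract

This article gives a short, self-contained proof of the low-rank theorem of Stingl, Kočvara and Leugering for discretized free material optimization with an eigenfrequency constraint. Suppose that an optimal material exists and that its vibration constraint matrix has nullity $R_0$. We show, without a constraint qualification, that restricting the dual matrix variable to rank at most $L\ge R_0$ changes neither the value nor the solutions of the dual. If also $L\ge1$, the saddle-point multipliers at any such solution are exactly the optimal materials. For multipliers that satisfy only the first-order conditions, the original assertion is false, as a one-element example shows. We determine which of these multipliers are optimal.

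## 1 Introduction

In free material optimization (FMO) one looks for the stiffest elastic body while treating the whole elasticity tensor at each point as a design variable. The model goes back to [3]. It is often solved through a dual problem, whose multipliers are the material tensors; see [4].

Stingl, Kočvara and Leugering [12] added a lower bound on the fundamental eigenfrequency. The dual then contains a large positive semidefinite matrix $W$, which they replace, following Burer and Monteiro [6], by a sum of $L$ matrices of rank one. Their main result, [12, Theorem 5.3], makes two assertions for a suitable $L\le R_0$, where $R_0$ is the nullity of the vibration constraint at an optimal material:

1. Every global solution of the low-rank problem solves the full dual.
2. Every associated vector of Lagrange multipliers is an optimal material.

The proof in [12] combines conic duality and Robinson's constraint qualification [5], a lemma on factorized problems [7], and a saddle-point theorem [10]. The rank bound comes from complementary slackness at a dual solution. Such a solution is obtained from Slater's condition for the primal problem, which is assumed in the discussion before the theorem but not in its statement.

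We replace these tools by one identity and one nearest-point argument. We demand a compliance slightly below the optimum and choose, close to the optimal material, the design that violates the constraints least. The negative part of its constraint matrix yields an almost optimal dual point, whose rank is found by counting negative eigenvalues. Thus the zero duality gap and the rank bound are proved together, and no duality theorem or Slater condition is used.

The first assertion is proved in full. The second needs a correction. The proof in [12] produces multipliers that satisfy the first-order (KKT) conditions and then treats them as saddle-point multipliers. For the nonconvex low-rank problem these notions differ. We prove the assertion and its converse for saddle-point multipliers and $L\ge\max\{R_0,1\}$. We also show that it is false for general KKT multipliers, and false under either reading for $L=R_0=0$.

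Several ingredients have precedents. Separation by a nearest pair of points is classical. Using the negative part of a violated matrix constraint as a multiplier is the idea of the exterior penalty method; see [1] and [2, Section 2.2]. Sagnol [11, Theorem 5] obtains low-rank maximizing sequences for packing-type problems whose optimum need not be attained, with the rank bounded by that of the objective matrix. Ding et al. [9] construct low-rank approximate solutions from the small eigenvalues of a slack matrix, under strong duality and strict complementarity. It is also well known that first-order conditions need not carry over from a factorized problem to the original one; see [8].

Section 2 states the discrete problem, and Section 3 contains the theorem and its proof. Section 4 treats KKT multipliers and the algorithm of [12]. The counterexamples are in Section 5.

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, with $\langle Y,Z\rangle=\operatorname{Tr}(YZ)$ and the associated norm, and $\mathbb S^n_+$ for the positive semidefinite cone. Splitting the spectrum of $Y\in\mathbb S^n$ by sign gives $Y=Y_+-Y_-$ with $Y_\pm\succcurlyeq0$ and $Y_+Y_-=0$. In an eigenbasis of $Y$ one sees that $Y_+$ is the unique point of $\mathbb S^n_+$ nearest to $Y$. The rank of $Y_-$ is the number of negative eigenvalues of $Y$.

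## 2 The discrete model

Consider a mesh with $m$ elements and $N$ degrees of freedom. A material is a tuple $E=(E_1,\dots,E_m)\in(\mathbb S^s)^m$, where $s=3$ in the plane and $s=6$ in space. We write $E\succcurlyeq0$ if all $E_i\succcurlyeq0$. The stiffness matrix and the matrix of the vibration constraint are

$$
A(E)=\sum_{i=1}^m\sum_{k=1}^G B_{ik}^\top E_iB_{ik},\qquad
K(E)=A(E)-\hat\lambda\sum_{i=1}^m\operatorname{Tr}(E_i)M_i .
$$

Here $B_{ik}\in\mathbb R^{s\times N}$ are the weighted strain matrices at the integration points, $M_i\in\mathbb S^N$ are the element mass matrices, and $\hat\lambda$ is the eigenvalue threshold. We are also given a load $f\in\mathbb R^N$, a volume $V>0$, and trace bounds $0\le\underline\rho\le\overline\rho<\infty$.

Define the compact convex set

$$
\Delta=\Big\{E\succcurlyeq0\ \Big|\ \sum_i\operatorname{Tr}E_i=V\Big\}.
$$

All other constraints are collected in the block-diagonal matrix

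$$
T(\gamma,E)=\operatorname{diag}\left(
\begin{pmatrix}\gamma&-f^\top\\-f&A(E)\end{pmatrix},\ K(E),\
(\operatorname{Tr}E_i-\underline\rho)_{i},\ (\overline\rho-\operatorname{Tr}E_i)_{i}\right),
$$

whose last $2m$ blocks are scalars. The minimum compliance problem with vibration constraint, [12, (23)], is

$$
\min\ \gamma\quad\text{subject to}\quad E\in\Delta,\quad T(\gamma,E)\succcurlyeq0. \tag{P}
$$

The $E$-part of a solution is called an *optimal material*.

## 3 The dual problem and its low-rank version

Let $X$ be the set of all $x=(u,\alpha,W,\beta^l,\beta^u)$ in $\mathbb R^N\times\mathbb R\times\mathbb S^N_+\times\mathbb R^m_+\times\mathbb R^m_+$, and put

$$
\begin{aligned}
d(x)&=2f^\top u-\alpha V+\underline\rho\sum_i\beta_i^l-\overline\rho\sum_i\beta_i^u,\\
g_i(x)&=\sum_kB_{ik}(uu^\top+W)B_{ik}^\top-\big(\hat\lambda\langle W,M_i\rangle+\alpha-\beta_i^l+\beta_i^u\big)I .
\end{aligned}
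$$

The dual problem, [12, (24)], is

$$
\max_{x\in X}\ d(x)\quad\text{subject to}\quad g_i(x)\preccurlyeq0,\quad i=1,\dots,m. \tag{D}
$$

The low-rank problem $(\mathrm D_L)$, which is [12, (30)], arises from the substitution $W=\sum_{\ell=1}^Lw_\ell w_\ell^\top$ with $w_\ell\in\mathbb R^N$. The vectors $w_\ell$ enter only through $W$. In this section we may therefore regard $(\mathrm D_L)$ as (D) with $X$ replaced by

$$
X_L=\{x\in X\mid\operatorname{rank}W\le L\}.
$$

Solutions are always meant to be global.

We have corrected two misprints. The constraints in [12] contain $\alpha+\beta_i^l-\beta_i^u$, which would make (D) unbounded for $f\ne0$. The signs above are those that follow from the Lagrangian [12, (26)]. Also, [12, (30)] shows $\alpha\ge0$, although it is derived from (D) by substituting for $W$ alone; compare Remark 3.4.

The Lagrangian of both problems is

$$
\mathcal L(x,E)=d(x)-\sum_i\langle E_i,g_i(x)\rangle .
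$$

For feasible $x$ and $E\succcurlyeq0$ we have $d(x)\le\mathcal L(x,E)$. We call $E^*\succcurlyeq0$ a *saddle-point multiplier* at a feasible point $x^*$ of $(\mathrm D_L)$ if

$$
\mathcal L(x,E^*)\le d(x^*)\qquad\text{for all }x\in X_L. \tag{1}
$$

This is equivalent to the usual condition $\mathcal L(x,E^*)\le\mathcal L(x^*,E^*)\le\mathcal L(x^*,E)$ for all $x\in X_L$ and $E\succcurlyeq0$. (Take $E=0$ in one direction and $x=x^*$ in the other.)

**Theorem 3.1.** *Let $(p,E^0)$ solve* (P)*, let $R_0=\dim\ker K(E^0)$, and let $L\ge R_0$.*

*a) The problems $(\mathrm D_L)$ and* (D) *both have supremum $p$, and they have the same, possibly empty, set of solutions.*

*b) If $L\ge1$, the saddle-point multipliers at any solution of $(\mathrm D_L)$ are exactly the optimal materials.*

The choice $L=R_0$ gives the two assertions of [12, Theorem 5.3], the second with the correction described in the introduction.

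The proof uses two lemmas and the following identity. For $x\in X$ set

$$
Z(x)=\operatorname{diag}\left(\begin{pmatrix}1\\u\end{pmatrix}\begin{pmatrix}1\\u\end{pmatrix}^{\!\top},\ W,\ (\beta_i^l)_i,\ (\beta_i^u)_i\right)\succcurlyeq0 .
$$

The definition of $g_i$ gives

$$
\sum_i\langle E_i,g_i(x)\rangle=u^\top A(E)u+\langle W,K(E)\rangle-\sum_i(\alpha-\beta_i^l+\beta_i^u)\operatorname{Tr}E_i .
$$

Hence, for all $\gamma$, $E$ and $x$,

$$
\gamma-\mathcal L(x,E)=\langle Z(x),T(\gamma,E)\rangle+\alpha\Big(V-\sum_i\operatorname{Tr}E_i\Big). \tag{2}
$$

**Lemma 3.2.** *Let $L\ge1$ and $E\succcurlyeq0$. Then $(\gamma,E)$ is feasible for* (P) *if and only if $\mathcal L(x,E)\le\gamma$ for all $x\in X_L$.*

*Proof.* If $(\gamma,E)$ is feasible, the right-hand side of (2) is nonnegative. Conversely, suppose that it is nonnegative on $X_L$. Setting all variables except $u$ to zero shows that the quadratic form of the first block of $T(\gamma,E)$ is nonnegative at every vector $(1,u)$. By homogeneity and continuity it is nonnegative everywhere. Next take one of $\alpha=\pm t$, $W=tww^\top$, $\beta_i^l=t$, $\beta_i^u=t$, with all other variables zero, and let $t\to\infty$. This gives the volume equation and the semidefiniteness of the other blocks. □

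Since $X_N=X$, the lemma contains weak duality: if $x$ is feasible for (D) and $(\gamma,E)$ is feasible for (P), then

$$
d(x)\le\mathcal L(x,E)\le\gamma. \tag{3}
$$

**Lemma 3.3.** *Let $p$, $E^0$ and $R_0$ be as in Theorem 3.1. For every $\varepsilon>0$, problem $(\mathrm D_{R_0})$ has a feasible point $x$ with $d(x)>p-\varepsilon$.*

*Proof.* The matrix $K(E^0)$ has $N-R_0$ positive eigenvalues. By continuity of eigenvalues, there is a $\delta\in(0,1)$ such that $K(E)$ has at most $R_0$ negative eigenvalues for every $E$ in

$$
\Delta_\delta=(1-\delta)E^0+\delta\Delta\subset\Delta .
$$

Since $p$ is optimal, the compact convex set $\{T(p-\delta\varepsilon,E)\mid E\in\Delta_\delta\}$ does not meet the positive semidefinite cone. Let $Y$ be a point of this set nearest to the cone, and put $Z=Y_+-Y=Y_-\ne0$. Then $Y$ is also the point of the set nearest to $Y_+$, so

$$
\langle Z,T(p-\delta\varepsilon,E)\rangle\le\langle Z,Y\rangle=-\|Z\|^2<0\qquad\text{for all }E\in\Delta_\delta. \tag{4}
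$$

Since $A(E)\succcurlyeq0$ on $\Delta$, the first block of $Y$ is positive semidefinite on a hyperplane, and so has at most one negative eigenvalue. The second block has at most $R_0$. Therefore

$$
Z=\operatorname{diag}\big(zz^\top,\ W,\ (\beta_i^l)_i,\ (\beta_i^u)_i\big)\succcurlyeq0,\qquad \operatorname{rank}W\le R_0,
$$

for some $z=(z_0,\dots,z_N)$.

Consider the affine function $\psi(E)=\langle Z,T(p,E)\rangle$. Feasibility of $(p,E^0)$ gives $\psi(E^0)\ge0$, while (4) gives $\psi<\delta\varepsilon z_0^2$ on $\Delta_\delta$. As $E^0\in\Delta_\delta$, we have $z_0\ne0$. Dividing $Z$ by $z_0^2$, we may assume that $z=(1,u)$. Then, for every $E\in\Delta$,

$$
\delta\psi(E)\le\psi\big((1-\delta)E^0+\delta E\big)<\delta\varepsilon. \tag{5}
$$

Complete $x=(u,\alpha,W,\beta^l,\beta^u)$ by the smallest $\alpha$ for which all $g_i(x)\preccurlyeq0$. Then $x$ is feasible for $(\mathrm D_{R_0})$, $Z(x)=Z$, and $g_j(x)v=0$ for some $j$ and some unit vector $v$. Define $E\in\Delta$ by $E_j=Vvv^\top$ and $E_i=0$ for $i\ne j$. For this material $\mathcal L(x,E)=d(x)$, so (2) and (5) give

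$$
p-d(x)=\psi(E)<\varepsilon. \qquad\square
$$

*Proof of Theorem 3.1.* a) Lemma 3.3 and (3) give $p\le\sup(\mathrm D_L)\le\sup(\mathrm D)\le p$. Thus every solution of $(\mathrm D_L)$ solves (D). The converse is the complementary slackness argument of [12]. If $x$ solves (D), then $\mathcal L(x,E^0)=p$ by (3), and (2) forces $\langle W,K(E^0)\rangle=0$. Hence the range of $W$ lies in $\ker K(E^0)$, and $x\in X_L$.

b) At a solution $x^*$ we have $d(x^*)=p$. By Lemma 3.2, condition (1) then says exactly that $(p,E^*)$ is feasible for (P). □

**Remark 3.4.** The restriction $\alpha\ge0$ belongs to the model with the volume inequality $\sum_i\operatorname{Tr}E_i\le V$. Theorem 3.1 holds there too, with $\Delta$ and $X$ changed accordingly. In Lemma 3.2 omit the choice $\alpha=-t$. In the last paragraph of the proof of Lemma 3.3 take the smallest feasible $\alpha\ge0$, and use $E=0$ if this $\alpha$ is zero.

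## 4 KKT multipliers and the low-rank algorithm

A nonlinear programming code works with the vectors $w_\ell$ and returns first-order multipliers. Let $x^*$ be feasible for $(\mathrm D_L)$, with $W^*=\sum_\ell w_\ell^*w_\ell^{*\top}$. A tuple $E\succcurlyeq0$ is a *KKT multiplier* at $x^*$ if it is complementary to the constraints and $\mathcal L(\cdot,E)$ satisfies the first-order conditions for a maximum in $(u,\alpha,w_1,\dots,w_L,\beta^l,\beta^u)$ subject to $\beta^l,\beta^u\ge0$. By (2), this means that for all $i$ and $\ell$

$$
\begin{gathered}
\langle E_i,g_i(x^*)\rangle=0,\qquad A(E)u^*=f,\qquad K(E)w_\ell^*=0,\qquad \sum_j\operatorname{Tr}E_j=V,\\
\underline\rho\le\operatorname{Tr}E_i\le\overline\rho,\qquad
\beta_i^{l*}(\operatorname{Tr}E_i-\underline\rho)=\beta_i^{u*}(\overline\rho-\operatorname{Tr}E_i)=0 .
\end{gathered} \tag{6}
$$

Every saddle-point multiplier is a KKT multiplier. We first recover the globality test of [12, Corollary 5.7].

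**Proposition 4.1.** *Let $L\ge0$, and let $E$ be a KKT multiplier at a feasible point $x^*$ of $(\mathrm D_L)$. If $K(E)\succcurlyeq0$, then $E$ is an optimal material and $x^*$ solves* (D).

*Proof.* Put $\gamma=d(x^*)$. By (2) and (6), $\gamma=\mathcal L(x^*,E)=u^{*\top}A(E)u^*$. The first block of $T(\gamma,E)$ therefore equals

$$
\begin{pmatrix}-u^*&I\end{pmatrix}^{\!\top}A(E)\begin{pmatrix}-u^*&I\end{pmatrix}\succcurlyeq0 .
$$

So $(\gamma,E)$ is feasible for (P), and both points are optimal by (3). □

**Corollary 4.2.** *In the situation of Theorem 3.1, let $L\ge\max\{R_0,1\}$ and let $x^*$ solve $(\mathrm D_L)$. The optimal materials are exactly the KKT multipliers $E$ at $x^*$ with $K(E)\succcurlyeq0$. Every KKT multiplier at $x^*$ is optimal in each of the following cases:*

*a) the KKT multiplier is unique;*

*b) $E^0$ is the only optimal material and $\operatorname{rank}W^*=R_0$.*

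*Proof.* The first statement follows from Theorem 3.1 b) and Proposition 4.1. In particular $E^0$ is a KKT multiplier, which settles case a).

In case b), the vectors $w_\ell^*$ span $\ker K(E^0)$. For any KKT multiplier $E$, the matrix $K(E)$ vanishes on this kernel by (6). Since $K(E^0)$ is positive definite on the orthogonal complement, $E'=(1-t)E^0+tE$ satisfies $K(E')\succcurlyeq0$ for small $t>0$. The KKT multipliers form a convex set, so $E'$ is optimal. Thus $E'=E^0$, and hence $E=E^0$. □

**Remark 4.3.** Algorithm 6.1 of [12] solves $(\mathrm D_L)$ for $L=1,2,\dots$ and stops when the computed multiplier satisfies $K(E)\succcurlyeq0$. By Proposition 4.1, any output is optimal. Suppose that each step returns a global solution with a KKT multiplier, and that for $L=\max\{R_0,1\}$ this is a saddle-point multiplier. (The latter is automatic in the two cases of Corollary 4.2.) Then the algorithm stops after at most $\max\{R_0,1\}$ steps. This is the corrected form of [12, Theorem 6.2].

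## 5 Examples

The following examples show that neither restriction in Theorem 3.1 b) can be dropped. Both use a single bilinear element $\Omega$, the image of $[0,1]^2$ under

$$
(\xi,\eta)\mapsto\big(\sqrt{14}\,(\xi+\eta),\ \xi-\eta\big).
$$

The edges $\xi=0$ and $\eta=0$ are clamped. One node remains free, with basis function $\vartheta=\xi\eta$, so $m=1$ and $N=2$. We have $\partial_1\vartheta=(\xi+\eta)/(2\sqrt{14})$ and $\partial_2\vartheta=(\eta-\xi)/2$. With $\kappa=|\Omega|/48$,

$$
\int_\Omega(\partial_1\vartheta)^2=\kappa,\qquad
\int_\Omega(\partial_2\vartheta)^2=2\kappa,\qquad
\int_\Omega\partial_1\vartheta\,\partial_2\vartheta=0,\qquad
\int_\Omega\vartheta^2=\tfrac{16}{3}\kappa .
$$

The $2\times2$ Gauss rule evaluates these integrals exactly. The strain vector $(e_{11},e_{22},\sqrt2e_{12})$ of the displacement $\vartheta u$ is

$$
\big(u_1\partial_1\vartheta,\ \ u_2\partial_2\vartheta,\ \ (u_1\partial_2\vartheta+u_2\partial_1\vartheta)/\sqrt2\big).
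$$

Writing $E_{jk}$ for the entries of the single material matrix, we obtain

$$
A(E)=\kappa\begin{pmatrix}E_{11}+E_{33}&(E_{13}+2E_{23})/\sqrt2\\ (E_{13}+2E_{23})/\sqrt2&2E_{22}+E_{33}/2\end{pmatrix},\qquad M_1=\tfrac{16}{3}\kappa I .
$$

Let $V=1$, $\underline\rho=0$, $\overline\rho=2$ and $\hat\lambda=3\mu/16$ with $0<\mu\le\frac12$. Let $f=(\kappa,0)^\top$, which comes from a constant horizontal traction on the free edges.

For any $L$, define $x^*$ by $u^*=(1,0)^\top$ and $\alpha^*=\kappa$, with all other variables zero. Then $g_1(x^*)=\kappa\operatorname{diag}(0,-1,0)$ and $d(x^*)=\kappa$. Each material

$$
F_\tau=\operatorname{diag}(1-\tau,\,0,\,\tau),\qquad0\le\tau\le1,
$$

satisfies (6), and

$$
A(F_\tau)=\kappa\operatorname{diag}(1,\tau/2),\qquad K(F_\tau)=\kappa\operatorname{diag}(1-\mu,\ \tau/2-\mu).
$$

By Proposition 4.1, $F_1$ is optimal and $x^*$ solves (D). Hence $x^*$ solves every $(\mathrm D_L)$.

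**Example 1.** Let $\mu=\frac12$ and $E^0=F_1$, so that $R_0=1$. For every $L$ and every $\tau<1$, the material $F_\tau$ is a KKT multiplier at a global solution of $(\mathrm D_L)$, yet it violates the vibration constraint. So no choice of $L$ makes the second assertion of [12, Theorem 5.3] true for all KKT multipliers. A solver that always returned $(x^*,F_{1/2})$ would keep the algorithm from stopping.

Slater's condition holds in this example: take $E=I/3$, for which $K(E)=\kappa\operatorname{diag}(\frac16,\frac13)$, and a large $\gamma$. The optimal material is also unique. Indeed, it satisfies (6) by Corollary 4.2, so $E_{22}=0$, and then $K(E)\succcurlyeq0$ forces $E_{33}=1$.

**Example 2.** Let $\mu=\frac14$ and $E^0=F_1$, so that $R_0=0$. For all $x\in X_0$,

$$
\mathcal L(x,F_0)\le2\kappa u_1-\kappa u_1^2\le\kappa=d(x^*).
$$

Thus $F_0$ is a saddle-point multiplier for $(\mathrm D_0)$, although $K(F_0)\not\succcurlyeq0$. The assumption $L\ge1$ is therefore needed.
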